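# Cross-variable effects in multivariate spatial regression with signatures: exact identification and sharp rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multivariate spatial autoregression, a matrix $R$ describes how each response acts on the responses of neighboring units. We determine when $R$ can be recovered from one cross-section, and how fast. Both the effect of a functional covariate and the error distribution are unknown.

For symmetric weights, $R$ is identified if and only if it has no eigenvector of a special kind, which we call a circular mode. The local minimax rate is then $n^{-1/2}$ or $n^{-1/(4k)}$, where $k$ is read from the Jordan form of $R$ on an explicit subspace. Almost every $R$ can therefore be estimated at the parametric rate without instruments, while some simple identified systems of $Q$ responses allow only $n^{-1/(2Q)}$. For a general weight matrix $W$, the rate becomes the smaller of this quantity and $1/\|W-W^\top\|$. One estimator, based on the untruncated signature, attains all these rates.

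**Keywords:** Functional data, Identification, Minimax rate, Multivariate spatial regression, Riccati equation, Signature

## 1 Introduction

Monitoring networks record curves at many locations, and spatial autoregressive models have been adapted to such covariates (Ahmed et al., 2022). Fermanian (2022) proposed to summarize a functional covariate by its signature, and Frévent (2023) brought this idea to spatial regression. For $Q$ responses at $n$ locations, Frévent and Dabo (2024) introduced the MPenSSAR model
$$Y=WYR+\mathbf 1_n\mu+S^{m^*}(X)\beta+\varepsilon ,$$
where $W$ is a known weight matrix and $S^{m^*}$ is the signature truncated at order $m^*$.

The main reason to prefer this model to $Q$ separate regressions is the matrix $R$. Its off-diagonal entries say, for instance, whether nitrogen dioxide acts on the ozone of nearby stations or the reverse. Frévent and Dabo study the estimation of $R$ by simulation, and their theorem concerns only the truncation order. They use least squares, which is in general inconsistent when each unit has few neighbors (Lee, 2002).

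For ordinary covariates, Yang and Lee (2017) and Zhu et al. (2020) obtain $\sqrt n$-consistent estimators under sufficient identification and nondegeneracy conditions. The recent work of Nishii et al. (2026) uses two conditions to identify matrices of spatial effects: a rank condition on instruments, and the linear independence of $I,W,W^\top,W^\top W$. They point out that these conditions are not necessary. The first fails when the covariates do not reach all responses. The second fails for every symmetric $W$, including the inverse-distance weights defined by Frévent and Dabo. Identification and estimability are better understood for a scalar response (Bramoullé et al., 2009; Martellosio, 2020; Hayes and Levin, 2024), but there the direction of an effect between variables is not an issue.

We give a necessary and sufficient condition for consistent estimation of $R$, together with the local minimax rate. The covariate effect need not be smooth or have a finite truncation order. The errors need not be Gaussian, and $W$ may have any degree of asymmetry. To our knowledge, neither the criterion nor the rates $n^{-1/(4k)}$ were known, even without covariates.

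Several earlier ideas enter the proof. We reduce the problem to a real factorization of a matrix polynomial. Hanselka and Sinn (2019) study the existence and generic number of such factorizations, and Gift and Woerdeman (2023) construct them from skew-symmetric solutions of a Riccati equation. We need the exact uniqueness criterion and stability exponent of that equation. Its linearization is governed by a theorem of Taussky and Zassenhaus (1959), and the Hermitian theory is described by Lancaster and Rodman (1995). Slow rates caused by singular information occur in other models (Rotnitzky et al., 2000; Heinrich and Kahn, 2018). Linear and quadratic moments are standard in spatial regression (Lee, 2007). The use of higher cumulants to remove second-order ambiguities comes from deconvolution and source separation (Lii and Rosenblatt, 1982; Comon, 1994).

Section 2 gives the property of signatures that we use. Section 3 presents the model, the estimator and the theorems. Section 4 contains examples and Section 5 a discussion. The proofs of the theorems are in Appendix A, and Appendix B verifies the assumptions on $W$.

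## 2 Signature of a path

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert norms, and $\|\cdot\|_{\rm op}$ for the operator norm.

Let $X:[0,1]\to\mathbb R^P$ be a random continuous path of bounded variation with $X(0)=0$. We rescale it and add time:
$$\bar X(t)=\Big(\frac{X(t)}{1+\|X\|_{TV}},\;t\Big).$$

**Definition 1.** The feature vector $\varphi(X)$ is the full signature of $\bar X$. Its coordinates are $1$ and the integrals
$$\int_{t_1<\dots<t_j}d\bar X^{(i_1)}(t_1)\cdots d\bar X^{(i_j)}(t_j),\qquad j\ge1,\quad 1\le i_1,\dots,i_j\le P+1 .$$

Level $j$ has norm at most $2^j/j!$, so $\|\varphi(X)\|\le e^2$ in $\ell^2$ for every $P$. By the shuffle identity, a product of two coordinates is a finite linear combination of coordinates (Lyons et al., 2007). The next lemma is a form of the usual universality property. Chevyrev and Oberhauser (2022) use a different normalization for a similar purpose.

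**Lemma 1.** *If $\mathbb E\,g(X)^2<\infty$ and $\mathbb E[g(X)\varphi(X)]=0$, then $g(X)=0$ almost surely.*

*Proof.* By the shuffle identity, $g(X)$ is orthogonal to all polynomials in the coordinates of $\varphi(X)$. These coordinates are bounded, so the polynomials are dense in $L^2(\sigma(\varphi(X)))$.

The coordinates include $\int_0^1\bar X^{(i)}(t)(1-t)^j\,dt/j!$ for all $i$ and $j$. By Weierstrass' theorem, these moments determine $\bar X$ measurably. The map $x\mapsto x/(1+\|x\|_{TV})$ has the measurable inverse $y\mapsto y/(1-\|y\|_{TV})$. Hence $\sigma(\varphi(X))=\sigma(X)$. ∎

## 3 The multivariate spatial regression model

### 3.1 The model

We observe paths $X_1,\dots,X_n$ and an $n\times Q$ matrix $Y$ satisfying
$$Y=WYR+U,\qquad U_i=f(X_i)+\varepsilon_i ,\tag{1}$$
where $U_i$ is the $i$th row of $U$. The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $X_i$. As in the theoretical part of Frévent and Dabo (2024), the model is centered: $\mathbb Ef(X_1)=\mathbb E\varepsilon_1=0$. The MPenSSAR is the case where $f$ is an affine function of a truncated signature. We write $\Sigma=\mathbb V(\varepsilon_1)$ and $V=\mathbb V(U_1)$.

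The parameter $\theta$ consists of $R$, $f$ and the laws of $X_1$ and $\varepsilon_1$. For $K\ge2$, let $\Theta_K$ be the set of parameters such that:

- $\|R\|\le K$ and the spectral radius of $R$ is at most $1-1/K$;
- $\Sigma\succeq I/K$, and $\varepsilon_1$ has a finite moment generating function near $0$;
- $(\mathbb E\|U_1\|^r)^{1/r}\le Kr^K$ for all $r\ge1$.

The model is the increasing union $\Theta=\bigcup_K\Theta_K$. The law of the data is $\mathbb P_\theta$.

For $r\ge2$ and $m\in\mathbb N^r$, where $\mathbb N=\{0,1,\dots\}$, define a tensor indexed by $r$ units:
$$\tau_m(i_1,\dots,i_r)=\sum_{l=1}^n (W^{m_1})_{i_1l}\cdots(W^{m_r})_{i_rl}.$$
A finite family of arrays $A_j$, depending on $n$, is *uniformly independent* if $\|\sum_jx_jA_j\|^2\ge cn\sum_jx_j^2$ for all $x$, with $c>0$ independent of $n$. We assume throughout that the matrices $W=W_n$ satisfy $(\mathcal H_W)$:

- **i.** $\|W^j\|_{\rm op}\le K_W$ for all $j\ge0$.
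- **ii.** $I$, $W+W^\top$ and $W^\top W$ are uniformly independent.
- **iii.** $I,W,\dots,W^{2Q-1}$ are uniformly independent.
- **iv.** For each $r\ge3$, the tensors $\tau_m$, $m\in\{0,\dots,2Q-1\}^r$, are uniformly independent.

Condition i gives the unique solution $Y=\sum_{j\ge0}W^jUR^j$. Conditions ii–iv exclude degenerate designs such as isolated complete groups of equal size. They follow from a local property of the neighborhood graph, which holds on square grids (Appendix B). We measure the asymmetry of the weights by
$$a_n=\|W-W^\top\|\in[0,\,2K_W\sqrt n\,].$$

The results depend on $\theta$ through three notions.

**Definition 2.** Let $\mathcal G$ be the space of vectors $w\in\mathbb R^Q$ such that $f(X_1)w=0$ almost surely and
$$\operatorname{cum}(\varepsilon_1w,\varepsilon_1w_2,\dots,\varepsilon_1w_r)=0\quad\text{for all }r\ge3\text{ and }w_2,\dots,w_r\in\mathbb R^Q .$$
The *silent subspace* is the largest $R$-invariant subspace of $\mathcal G$:
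$$\mathcal N=\{w:R^jw\in\mathcal G\text{ for all }j\ge0\}.$$

Thus $w\in\mathcal N$ when neither the covariate nor any non-Gaussian noise reaches $Yw$. For Gaussian errors, $\mathcal G=\{w:f(X_1)w=0\text{ a.s.}\}$.

**Definition 3.** A *circular mode* is a nonzero vector $w\in\mathcal N+\mathrm i\mathcal N$ such that
$$Rw=\zeta w\ \text{ for some }\zeta\notin\mathbb R,\qquad w^\top\Sigma w=0 .$$
The transpose is taken without conjugation.

For such a vector, $Yw=\zeta WYw+\varepsilon w$ is a complex autoregression whose noise is invariant under rotations. If $W$ is symmetric, its law does not distinguish $\zeta$ from $\bar\zeta$. Theorem 1 shows that this is the only obstruction to identification.

**Definition 4.** The *index* $k$ is the largest integer such that $R|_{\mathcal N}$ has two Jordan blocks of size at least $k$ with the same eigenvalue. We set $k=0$ if no eigenvalue has two blocks.

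### 3.2 Estimation

The estimator matches empirical moments to their expectations. Put
$$M_1=\frac I{\sqrt n},\qquad M_2=\frac{W+W^\top}{\sqrt n},\qquad M_3=\frac{W^\top W}{\sqrt n},\qquad M_4=\frac{W-W^\top}{a_n},$$
and omit $M_4$ when $a_n=0$. Let $Z^j_l$ be row $l$ of $(W^j)^\top Y$. For $m\in\mathbb N^r$, define
$$T_{1,m}=\frac1{\sqrt n}\sum_l\varphi(X_l)\otimes Z^m_l,\qquad T_{r,m}=\frac1{\sqrt n}\sum_lZ_l^{m_1}\otimes\dots\otimes Z_l^{m_r}\quad(r\ge3).$$
Lemma 5 bounds the total variance of $T_{r,m}$ by a constant $v_r$ that depends only on $r,Q,K,K_W$. With $\pi_m=\prod_j(1+m_j)$, we collect the statistics in one Hilbert-valued vector:
$$T=\Big((Y^\top M_bY)_{b\le4},\ \Big(\frac{T_{r,m}}{2^r\sqrt{v_r}\,\pi_m}\Big)_{r\in\{1,3,4,\dots\},\ m\in\mathbb N^r}\Big).$$
Choose $\hat\theta\in\Theta_K$ such that
$$\|T-\mathbb E_{\hat\theta}T\|\le\inf_{\theta'\in\Theta_K}\|T-\mathbb E_{\theta'}T\|+1,\tag{2}$$
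and let $\hat R$ and $\hat V$ be the corresponding matrices. For a measurable choice, take the first admissible term of a sequence of parameters whose expectations are dense. The estimator uses neither a truncation order nor any knowledge of $\mathcal N$ and $k$.

### 3.3 Theoretical guarantees

In Theorems 1 and 2, $\theta\in\Theta$ is fixed and $K$ is any sufficiently large constant.

**Theorem 1 (identification).**

*(a) If $\theta$ has a circular mode, there is a fixed parameter $\theta^\dagger\ne\theta$, differing from $\theta$ only in $R$, such that $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^\dagger})\le Ca_n^2$. The two laws coincide when $W$ is symmetric. Unless $a_n\to\infty$, no estimator of $R$ is consistent at both parameters.*

*(b) If $\theta$ has no circular mode, every $\theta'\in\Theta$ with $\mathbb P_{\theta'}=\mathbb P_\theta$ satisfies $R'=R$.*

*(c) If $\theta$ has no circular mode, or if $a_n\to\infty$, then $\hat R$ is consistent at $\theta$.*

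To state the rates, consider the parameters that are hard to distinguish from $\theta$ in total variation:
$$\mathcal U_n=\{\theta'\in\Theta_K:\ d_{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2\}.$$
We say that $\hat R$ *attains* $\rho_n$ if for every $\alpha>0$ there is $C$ such that, for large $n$,
$$\sup_{\theta'\in\mathcal U_n}\mathbb P_{\theta'}(\|\hat R-R'\|>C\rho_n)\le\alpha .$$
We say that $\rho_n$ *cannot be improved* if there is $c>0$ such that, for large $n$ and every estimator $\tilde R$,
$$\sup_{\theta'\in\mathcal U_n}\mathbb P_{\theta'}(\|\tilde R-R'\|\ge c\rho_n)\ge1/4 .$$

**Theorem 2 (local minimax rate).** *Suppose that $\theta$ has no circular mode or that $a_n\to\infty$. Define $\rho_n$ as follows, with $1/0=\infty$.*

*(a) If $k=0$, then $\rho_n=n^{-1/2}$.*

*(b) If $k\ge1$ and each non-real eigenvalue of $R|_{\mathcal N}$ has a single Jordan block, then*
$$\rho_n=\min\Big\{n^{-1/(4k)},\ \frac1{\|W-W^\top\|}\Big\}.$$

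*(c) Otherwise $\rho_n=\min\{n^{-1/(2p)},1/a_n\}$, where $p\in[2,\infty]$ depends only on $\theta$ and is defined in (5). This case occurs only if $\theta$ has a circular mode.*

*Then $\hat R$ attains $\rho_n$. In cases (b) and (c) this rate cannot be improved, even when $f$ and the laws of $X_1$ and $\varepsilon_1$ are known. The same holds in case (a) for Gaussian errors.*

Some features of the model escape both the slow rates and the failure of identification.

**Theorem 3.** *Let $h(\theta)$ consist of $V$, the matrix $RV^{-1}+V^{-1}R^\top$, and the coefficients of the characteristic polynomial of $R$. Then*
$$\sup_{\theta\in\Theta_K}\mathbb E_\theta\|h(\hat\theta)-h(\theta)\|^2\le C/n ,$$
*where $C$ does not depend on the dimension $P$ of the paths.*

*Remark 1.* Condition iv serves only to extract information from non-Gaussian errors. If the errors under $\theta$ are Gaussian, the proofs of Theorems 1 and 2 use only i–iii.

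## 4 Examples

**Almost every matrix.** If $R$ has $Q$ distinct real eigenvalues, then $k=0$ and there is no circular mode. For fixed $\Sigma$, the matrices having a complex eigenvector with $w^\top\Sigma w=0$ form an algebraic set, by elimination of the projective variable $w$. The previous observation shows that this set is proper. Matrices with a multiple eigenvalue also form a null set. So almost every admissible $R$ is estimated at rate $n^{-1/2}$. This includes the case $f=0$ with Gaussian errors and symmetric $W$, where both sufficient conditions of the introduction fail.

**Two responses.** Let $Q=2$, with Gaussian errors and symmetric $W$. If $f(X_1)$ is not almost surely zero, then $\dim\mathcal N\le1$ and the rate is $n^{-1/2}$. If $f=0$, the rate is still $n^{-1/2}$ unless
$$\Sigma^{1/2}R\,\Sigma^{-1/2}=\begin{pmatrix}\alpha&\gamma\\-\gamma&\alpha\end{pmatrix}.$$
For $\gamma\ne0$, the sign of $\gamma$ is not identified. For $\gamma=0$, which includes the absence of spatial effects, the rate is $n^{-1/4}$.

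**Two parallel chains.** Keep Gaussian errors, symmetric $W$ and $f=0$, and take
$$R=\begin{pmatrix}\alpha&b&0&0\\0&\alpha&0&0\\0&0&\alpha&b\\0&0&0&\alpha\end{pmatrix},\qquad b\ne0 .$$
Response 1 acts on response 2, and response 3 on response 4. This matrix is identified, but its rate is $n^{-1/8}$. Two chains of length $Q/2$ give $n^{-1/(2Q)}$. This is the slowest rate without a circular mode, since $2k\le Q$.

**A row-normalized grid.** On a $\sqrt n\times\sqrt n$ grid, let $W$ average over the nearest neighbors. It is asymmetric only near the boundary, so $a_n\asymp n^{1/4}$. The matrices $I,W,W^\top,W^\top W$ are linearly independent, and every $R$ is consistently estimable. However, the rate is exactly $n^{-1/4}$ whenever $k\ge1$.

**Bounded errors.** If $\varepsilon_1$ is bounded, as the assumptions of Frévent and Dabo imply, no nonzero combination of its coordinates is Gaussian. Hence $\mathcal N=\{0\}$, and $\hat R$ attains $n^{-1/2}$ for every admissible $R$ and $f$.

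## 5 Discussion

Covariates, non-Gaussian errors and asymmetric weights each carry information on the direction of cross-variable effects. When all three are absent, the covariance between units with a common neighbor still determines $R$, except at circular modes. The precision is then set by the Jordan form. Neither the dimension of the paths nor a truncation order enters the exponents.

The results have limits. The covariates are independent across units, the model is centered, and $Q$ is fixed. The constants in Theorem 2 depend on $\theta$ and deteriorate near singular points. In case (c), we characterize the exponent but have no closed formula for it. Its value affects the rate only when $a_n$ diverges more slowly than $n^{1/4}$. Finally, estimator (2) establishes what is statistically possible, and we do not claim that it can be computed quickly.

## Appendix A. Proofs of Theorems 1–3

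### A.1 A Riccati equation for skew-symmetric matrices

In this subsection $R$ is any real square matrix, and $D$ is real and skew-symmetric. Put
$$\mathcal E_R(D)=(R+D)(R+D)^\top-RR^\top=DR^\top-RD-D^2 .$$
For real $x$,
$$(xI-R-D)(xI-R-D)^\top=(xI-R)(xI-R)^\top+\mathcal E_R(D).\tag{3}$$
Adding a multiple of $I$ to $R$ does not change $\mathcal E_R$. If the range of $D$ lies in an $R$-invariant subspace, then $\mathcal E_R(D)$ can be computed on that subspace and extended by zero, because $DR^\top=-(RD)^\top$.

Call an eigenvector $w$ *circular* if its eigenvalue is not real and $w^\top w=0$. A quadratic form on a complex space of dimension at least two has a nontrivial zero. So a non-real eigenvalue with two Jordan blocks always has a circular eigenvector.

**Lemma 2.**

*(a) If $D\neq0$ and $\mathcal E_R(D)=0$, then the range of $D$ is $R$-invariant, and every eigenvector of $R$ in its complexification is circular.*

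*(b) Let $w$ be a circular eigenvector with eigenvalue $\zeta$. There is $D$ with range $\operatorname{span}(\operatorname{Re}w,\operatorname{Im}w)$ such that $\mathcal E_R(D)=0$ and $\|D\|_{\rm op}=2|\operatorname{Im}\zeta|$. The matrices $R$ and $R+D$ have the same characteristic polynomial.*

*Proof.* (a) The equation reads $RD=D(R^\top-D)$, which gives invariance. Restrict to the range of $D$, where $D$ is invertible. Multiplying by $D^{-1}$ on both sides gives $R^\top D^{-1}-D^{-1}R=I$. If $Rw=\zeta w$, then
$$w^\top w=\zeta\, w^\top D^{-1}w-\zeta\, w^\top D^{-1}w=0 .$$
A real eigenvalue would have a real eigenvector, which this identity excludes.

(b) After scaling, $w=u+\mathrm iv$ with $u,v$ orthonormal. Write $\zeta=\alpha+\mathrm i\gamma$, $G=uv^\top-vu^\top$ and $\Pi=uu^\top+vv^\top$. Then $G^2=-\Pi$ and $RG=\alpha G-\gamma\Pi$. Hence $\mathcal E_R(sG)=s(s+2\gamma)\Pi$, and we take $D=-2\gamma G$. Taking determinants in (3) shows that the two monic characteristic polynomials have the same square. ∎

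Let $k$ be defined from the Jordan form of $R$ as in Definition 4.

**Lemma 3.** *Suppose that each non-real eigenvalue of $R$ has one Jordan block. For all sufficiently small $D$,*
$$\|D\|\le C\|\mathcal E_R(D)\|\ \text{ if }k=0,\qquad \|D\|\le C\|\mathcal E_R(D)\|^{1/(2k)}\ \text{ if }k\ge1 .$$

*Proof.* Let $e\in(0,1]$ be any upper bound for $\|\mathcal E_R(D)\|$. Split the space into real $R^\top$-invariant subspaces $\mathcal V_1\oplus\mathcal V_2$, where $\mathcal V_1$ carries one largest Jordan block for each eigenvalue. Then $R^\top|_{\mathcal V_1}$ has a cyclic vector. The space $\mathcal V_2$ is spanned by Jordan chains of length at most $k$ with real eigenvalues, and is zero when $k=0$.

*Step 1: the space $\mathcal V_2$.* By (3), for all real $x$ and $u$,
$$\|(xI-R^\top+D)u\|^2\le\|(xI-R^\top)u\|^2+e\|u\|^2 .$$
The triangle inequality gives
$$\|Du\|\le2\|(xI-R^\top)u\|+\sqrt e\,\|u\|.\tag{4}$$
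Take a chain $u_1,\dots,u_\ell$ in $\mathcal V_2$, so that $R^\top u_j=\lambda u_j+u_{j-1}$ with $u_0=0$. The vector $u(t)=\sum_jt^{j-1}u_j$ satisfies
$$((\lambda+t)I-R^\top)u(t)=t^\ell u_\ell .$$
Put $s=e^{1/(2\ell)}$. By (4), the polynomial $y\mapsto Du(sy)$ is bounded by $Cs^\ell$ on $[-1,1]$. Its coefficients $s^{j-1}Du_j$ are therefore $O(s^\ell)$. It follows that $\|Du_j\|\le Cs\le Ce^{1/(2k)}$.

*Step 2: the space $\mathcal V_1$.* This step is a quantitative version of the Taussky–Zassenhaus theorem. Let $x_j=(R^\top)^jx_0$, $0\le j<\dim\mathcal V_1$, be a basis of $\mathcal V_1$. Then
$$x_i^\top Dx_{j+1}-x_{i+1}^\top Dx_j=x_i^\top(\mathcal E_R(D)+D^2)x_j=O(e+\|D\|^2).$$
Repeating this exchange gives $x_i^\top Dx_j=x_j^\top Dx_i+O(e+\|D\|^2)$. Since $D$ is skew-symmetric, $x_i^\top Dx_j=O(e+\|D\|^2)$.

*Step 3: conclusion.* Steps 1 and 2 and skew-symmetry bound the form $x^\top Dy$ on all pairs of basis vectors. Thus
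$$\|D\|\le C(e^{1/(2k)}+e+\|D\|^2),$$
where the first term is absent if $k=0$. For small $D$, the last term is absorbed in the left side. ∎

**Lemma 4.** *Suppose that $R$ has two Jordan blocks of size at least $k\ge1$ with the same real eigenvalue. For small $t>0$ there is $D_t$ with $\|D_t\|\asymp t$ and $\|\mathcal E_R(D_t)\|\le Ct^{2k}$.*

*Proof.* The idea is to create a circular eigenvector by a perturbation of size $t^k$, and then to apply Lemma 2(b).

Restrict to the span of the first $k$ vectors of the two chains, and subtract the eigenvalue. In an orthonormal basis, $R=L(J\oplus J)L^{-1}$, where $J$ is the nilpotent Jordan block of size $k$. The reversal matrix $F$ satisfies $JF=FJ^\top$. Hence
$$G=L\begin{pmatrix}0&F\\-F&0\end{pmatrix}L^\top$$
is invertible and skew-symmetric, and $RG=GR^\top$. Consequently $\mathcal E_R(sG)=-s^2G^2$. For $k=1$, take $D_t=tG$.

Let $k\ge2$ and $R_s=R+sG$. Since $R_sR_s^\top=R_{-s}R_{-s}^\top$, we have $\mathcal E_{R_s}(-2sG)=0$. By Lemma 2(a), every eigenvector of $R_s$ is circular when $s\ne0$.

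Next, $R_sG=GR_{-s}^\top$, so the characteristic polynomial of $R_s$ is even in $s$. It has the form
$$\chi_s(z)=z^{2k}+s^2g(z,s),$$
where $g$ is a polynomial of degree less than $2k$ in $z$. The matrix $G^{-1}R$ is skew-symmetric of rank $2k-2$. If its nonzero eigenvalues are $\pm\mathrm i\kappa_j$, then
$$\chi_s(0)=\det G\,\det(G^{-1}R+sI)=s^2\det G\prod_{j=1}^{k-1}(s^2+\kappa_j^2).$$
An invertible skew-symmetric matrix has positive determinant, so $g(0,0)>0$.

Now set $s=t^k$. As $t\to0$,
$$t^{-2k}\chi_s(tz)\longrightarrow z^{2k}+g(0,0)$$
coefficientwise. The limit has no real root, so $R_s$ has an eigenvalue $\zeta$ with $|\operatorname{Im}\zeta|\asymp t$. Lemma 2(b) gives $D'$ with $\|D'\|\asymp t$ and $\mathcal E_{R_s}(D')=0$. Then $D_t=t^kG+D'$ has norm of order $t$, and
$$\mathcal E_R(D_t)=\mathcal E_{R_s}(D')+\mathcal E_R(sG)=-t^{2k}G^2 .\qquad∎$$

In dimension at least two, the function
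$$\psi(t)=\min\{\|\mathcal E_R(D)\|:\ D^\top=-D,\ \|D\|=t\}$$
is semialgebraic and is $O(t)$ at $0$. A semialgebraic function of one variable either vanishes near $0^+$ or is equivalent there to a nonzero multiple of a rational power (Bochnak et al., 1998). We may therefore define $p\in[1,\infty]$ by
$$\psi(t)\asymp t^p\quad(t\to0^+),\tag{5}$$
with $p=\infty$ if $\psi$ vanishes near $0$. In dimension at most one, set $p=1$. The exponent of a parameter $\theta$ is that of $R|_{\mathcal N}$, written in a $\Sigma$-orthonormal basis.

**Proposition 1.** *In cases (a), (b) and (c) of Theorem 2, we have $p=1$, $p=2k$ and $p\ge2$, respectively.*

*Proof.* Lemmas 3 and 4 give the first two statements. In case (c), take independent eigenvectors $w_1,w_2$ with the same eigenvalue. The real or the imaginary part of $w_1w_2^\top-w_2w_1^\top$ is a nonzero skew-symmetric matrix $G$ with $RG=GR^\top$. Hence $\mathcal E_R(tG)=-t^2G^2$. ∎

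### A.2 The information in the moments

The constants in this subsection are uniform over $\Theta_K$, $n$ and $P$, but may depend on the order $r$. Cauchy's formula and compactness give $\|R^j\|\le C\eta^j$ on $\Theta_K$, with $\eta=1-1/(2K)$.

Stack the rows of $Y$ and $U$ into column vectors $y$ and $u$, so that $(I-W\otimes R^\top)y=u$. This matrix and its inverse have bounded operator norms. Put $\Omega=V^{-1}$ and write $R\Omega=H+A$, with $H$ symmetric and $A$ skew-symmetric. The inverse covariance matrix of $y$ is
$$\Lambda=I\otimes\Omega-(W+W^\top)\otimes H+W^\top W\otimes R\Omega R^\top+(W-W^\top)\otimes A .\tag{6}$$
Its spectrum lies in a fixed compact subset of $(0,\infty)$.

**Lemma 5.** *There are constants $v_r$ and $C_0$ such that, for all $\theta\in\Theta_K$ and all $m$,*
$$\mathbb E_\theta\|T_{r,m}-\mathbb E_\theta T_{r,m}\|^2\le v_r,\qquad \mathbb E_\theta\|T-\mathbb E_\theta T\|^2\le C_0 .$$

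*Proof.* Each entry of $Y^\top M_bY$ is a quadratic form $u^\top Mu$ with $\|M\|\le C$. The blocks of $u$ are independent and centered, with bounded fourth moments. The variance is therefore at most $C\|M\|^2$.

Each column of $(W^j)^\top Y$ is a sum of $Q$ vectors $M\xi$, where $\xi$ is a column of $U$ and $\|M\|_{\rm op}\le C$ uniformly in $j$. It suffices to treat such vectors.

For $r=1$, write $\varphi_l=\varphi(X_l)$ and decompose
$$\sum_{l,h}M_{lh}\varphi_l\xi_h=\sum_lM_{ll}\varphi_l\xi_l+\sum_{l\ne h}M_{lh}(\varphi_l-\mathbb E\varphi_1)\xi_h+\mathbb E\varphi_1\sum_h\Big(\sum_{l\ne h}M_{lh}\Big)\xi_h .$$
Each term has variance $O(n)$, since $\|M\|^2+\|M^\top\mathbf 1_n\|^2\le Cn$.

For $r\ge3$, consider $\sum_l\prod_{j\le r}(M_{(j)}\xi_{(j)})_l$. Expand the covariance of the terms $l$ and $l'$ in cumulants. This gives a sum over the partitions of the $2r$ factors that have no singleton and at least one block meeting both terms. A block $\beta$ contributes a bounded cumulant of $U_1$ times
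$$\sum_h\prod_{j\in\beta}(M_{(j)})_{l_jh},\qquad l_j\in\{l,l'\}.$$
If $\beta$ lies within one term, this is a bounded function of $l$ alone or of $l'$ alone, by the Cauchy–Schwarz inequality. Otherwise it is the $(l,l')$ entry of $N_1N_2^\top$, where $N_1$ and $N_2$ are entrywise products of the $M_{(j)}$.

Schur's inequality states that $\|N\circ N'\|_{\rm op}\le\|N\|_{\rm op}\|N'\|_{\rm op}$ for the entrywise product. After summation over $l$ and $l'$, each partition thus contributes $x^\top Nx'$, with $\|N\|_{\rm op}\le C$ and $\|x\|,\|x'\|\le C\sqrt n$. The variance is again $O(n)$.

The bound for $T$ follows from $\sum_r4^{-r}\sum_{m\in\mathbb N^r}\pi_m^{-2}\le\sum_r2^{-r}$. ∎

Define
$$B_1(w)=\mathbb E[(U_1w)\varphi(X_1)],\qquad B_r(w_1,\dots,w_r)=\operatorname{cum}(U_1w_1,\dots,U_1w_r)\quad(r\ge2),$$
and let $B_{r,m}=B_r(R^{m_1}\cdot,\dots,R^{m_r}\cdot)$. For two parameters $\theta$ and $\theta'$, the symbol $\Delta$ denotes the value at $\theta'$ minus the value at $\theta$. Set
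$$d=d(\theta,\theta')=\|\mathbb E_{\theta'}T-\mathbb E_\theta T\| .$$

**Proposition 2.** *For all $\theta,\theta'\in\Theta_K$,*
$$\sqrt n\,\big(\|\Delta\Omega\|+\|\Delta H\|+\|\Delta(R\Omega R^\top)\|\big)+a_n\|\Delta A\|\le Cd,\tag{7}$$
$$n\sum_{m\in\mathbb N^r}\pi_m^2\|\Delta B_{r,m}\|^2\le C_rd^2\qquad(r=1\text{ or }r\ge3).\tag{8}$$

*Proof.* *Step 1: second moments.* By (6), $\Delta\Lambda=\sum_bM_b\otimes\Gamma_b$, where the norms of the $\Gamma_b$ are the four terms on the left of (7). The matrix $M_4$ has norm one and is orthogonal to the symmetric matrices $M_1,M_2,M_3$. Condition ii and the identity $\Lambda^{-1}-\Lambda'^{-1}=\Lambda^{-1}(\Delta\Lambda)\Lambda'^{-1}$ give
$$c\sum_b\|\Gamma_b\|^2\le\|\Lambda^{-1/2}(\Delta\Lambda)\Lambda'^{-1/2}\|^2=\langle\Delta\Lambda,\Lambda^{-1}-\Lambda'^{-1}\rangle=-\sum_b\langle\Gamma_b,\Delta\mathbb E[Y^\top M_bY]\rangle .$$
The Cauchy–Schwarz inequality proves (7). It also follows that $\|\Delta(\Lambda^{-1})\|\le Cd$.

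*Step 2: removing lower cumulants.* Set $\tau_m=W^m$ when $r=1$, and define
$$\mathcal C_r=\sum_{m\in\mathbb N^r}\tau_m\otimes B_{r,m}.$$
For $r\ge2$, this is the $r$th cumulant tensor of $Y$. Step 1 gives $\|\Delta\mathcal C_2\|\le Cd$. We prove (8) and $\|\Delta\mathcal C_r\|\le Cd$ together, directly for $r=1$ and by induction for $r\ge3$.

Let $\langle\tau_m,\mathcal C_r\rangle$ denote contraction over the indices of units. For $r=1$, it equals $\sqrt n\,\mathbb ET_{1,m}$. For $r\ge3$, the moment–cumulant formula gives
$$\sqrt n\,\mathbb ET_{r,m}=\langle\tau_m,\mathcal C_r\rangle+\sum_l\sum_{\mathcal P}\bigotimes_{\beta\in\mathcal P}\operatorname{cum}(Z_l^{m_j}:j\in\beta).$$
Here $\mathcal P$ ranges over the partitions of $\{1,\dots,r\}$ with at least two blocks and no singleton.

Each cumulant in the last sum is bounded, as in Lemma 5. It is the $(l,\dots,l)$ entry of the tensor obtained by applying the matrices $(W^{m_j})^\top$ to $\mathcal C_{|\beta|}$. By condition i and the induction hypothesis,
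$$\sum_l\|\Delta\operatorname{cum}(Z_l^{m_j}:j\in\beta)\|\le C\sqrt n\,\|\Delta\mathcal C_{|\beta|}\|\le C\sqrt n\,d ,$$
uniformly in $m$. For $r=1$ and for $r\ge3$, we conclude that
$$\sum_m\pi_m^{-2}\|\langle\tau_m,\Delta\mathcal C_r\rangle\|^2\le Cnd^2 .$$
Put $g^2=\sum_m\pi_m^2\|\Delta B_{r,m}\|^2$, which is finite. Then
$$\|\Delta\mathcal C_r\|^2=\sum_m\big\langle\Delta B_{r,m},\langle\tau_m,\Delta\mathcal C_r\rangle\big\rangle\le C\sqrt n\,g\,d .\tag{9}$$

*Step 3: reduction to finitely many lags.* Let $q(z)=\det(I-zR)\det(I-zR')$. By Cramer's rule,
$$q(z_1)\cdots q(z_r)\sum_m\Delta B_{r,m}\,z^m=\sum_mN_m\,z^m$$
is a polynomial of degree at most $2Q-1$ in each variable. Applying $q(W)$ to each of the $r$ indices of $\Delta\mathcal C_r$ gives $\sum_m\tau_m\otimes N_m$. For $r=1$, it is applied to the row index. Conditions i and iii, or i and iv, imply
$$n\sum_m\|N_m\|^2\le C\|\Delta\mathcal C_r\|^2 .$$
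The function $1/q$ is uniformly bounded on $|z|\le1/\eta$, so its Taylor coefficients decay geometrically. Hence $g^2\le C\sum_m\|N_m\|^2$, and $\sqrt n\,g\le C\|\Delta\mathcal C_r\|$. Combined with (9), this gives $\|\Delta\mathcal C_r\|\le Cd$ and then (8). ∎

### A.3 Reduction to the silent subspace

We now fix $\theta$ and allow constants to depend on it. Replace $Y$ by $YV^{-1/2}$, where $V$ is the covariance at $\theta$. This conjugates all matrices of spatial effects by $V^{1/2}$ and changes only the constants in Proposition 2. We may therefore assume $V=I$. Membership in $\Theta_K$ always refers to the original coordinates.

For $w\in\mathcal G$ we have $\Sigma w=Vw=w$. So the circular modes are exactly the circular eigenvectors of $R|_{\mathcal N}$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$, let $\Pi^\perp=I-\Pi$, and let $\mathcal D$ be the space of skew-symmetric matrices with range in $\mathcal N$.

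**Proposition 3.** *For every $\theta'\in\Theta_K$ there is $D\in\mathcal D$ with $\|D\|\le C$ and*
$$\|R'-R-D\|+\|\mathcal E_R(D)\|\le\frac{Cd}{\sqrt n},\qquad a_n\|D\|\le Cd .$$

*Proof.* Put $\delta=d/\sqrt n$ and $D_1=\Delta A$. All the matrices involved are bounded. By (7), $\Omega'=I+O(\delta)$, and therefore
$$R'=R+D_1+O(\delta),\qquad\mathcal E_R(D_1)=O(\delta),\qquad a_n\|D_1\|\le Cd .$$

By Lemma 1, $B_1(w)=0$ if and only if $f(X_1)w=0$ almost surely. For such $w$, additivity of cumulants shows that $B_r(w,\cdot,\dots,\cdot)$ equals the corresponding cumulant of $\varepsilon_1$. So $\mathcal G$ is the common kernel of $B_1$ and of the maps $w\mapsto B_r(w,\cdot,\dots,\cdot)$, $r\ge3$. Finitely many of these maps suffice, and $B_1$ alone suffices for Gaussian errors. Stack them into a linear map $B$, and let $B'$ be its analogue at $\theta'$.

Taking $m=(j,0,\dots,0)$ in (8) gives $B'R'^j-BR^j=O(\delta)$ for $j\le Q$. For $j<Q$, it follows that
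$$BR^jD_1=BR^j(R'-R)+O(\delta)=B'R'^{j+1}-BR^{j+1}+O(\delta)=O(\delta).$$
By the Cayley–Hamilton theorem, the kernel of $w\mapsto(BR^jw)_{j<Q}$ is $\mathcal N$. Hence $\Pi^\perp D_1=O(\delta)$. By skew-symmetry, $D=\Pi D_1\Pi$ satisfies $D=D_1+O(\delta)$. Since $a_n\delta\le Cd$, it has all the stated properties. ∎

We use the following consequence of the explicit formula for Gaussian divergences. If the spectra of $\Lambda$ and $\Lambda'$ lie in a fixed compact subset of $(0,\infty)$, then
$$\mathrm{KL}\big(N(\nu,\Lambda^{-1}),N(\nu',\Lambda'^{-1})\big)\le C\big(\|\nu-\nu'\|^2+\|\Lambda-\Lambda'\|^2\big).\tag{10}$$

**Proposition 4.** *Let $D\in\mathcal D$, and obtain $\theta_D$ from $\theta$ by replacing $R$ with $R+D$. If $\theta_D\in\Theta_K$, then*
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta_D})\le C\big(a_n^2\|D\|^2+n\|\mathcal E_R(D)\|^2\big).$$

*Proof.* The cumulant generating function of $\varepsilon_1$ is analytic near $0$. By Definition 2 and $\Sigma\Pi=\Pi$,
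$$\log\mathbb Ee^{\varepsilon_1s}=\tfrac12\|\Pi s\|^2+\log\mathbb Ee^{\varepsilon_1\Pi^\perp s}$$
for small $s$. So the rows of $U\Pi=\varepsilon\Pi$ are standard Gaussian on $\mathcal N$ and independent of $(X,U\Pi^\perp)$.

Since $R\Pi=\Pi R\Pi$, model (1) splits into
$$Y\Pi=W(Y\Pi)R\Pi+U\Pi,$$
$$Y\Pi^\perp=W(Y\Pi^\perp)R\Pi^\perp+W(Y\Pi)R\Pi^\perp+U\Pi^\perp .$$
The second equation is unchanged when $R$ becomes $R+D$. It determines $Y\Pi^\perp$, because $\Pi^\perp R\Pi^\perp$ has spectral radius less than one.

Under both parameters, the data are thus the same function of $Y\Pi$ and of the independent pair $(X,U\Pi^\perp)$. The divergence is at most that between the two laws of $Y\Pi$. These are centered Gaussian laws. By (6), their inverse covariances differ by
$$(W-W^\top)\otimes D+W^\top W\otimes\mathcal E_R(D).$$
Inequality (10) concludes the proof. ∎

### A.4 End of the proofs

By (2), every $\theta'\in\Theta_K$ satisfies
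$$d(\hat\theta,\theta')\le2\|T-\mathbb E_{\theta'}T\|+1 .\tag{11}$$
We also use the inequalities $d_{TV}\le\sqrt{\mathrm{KL}/2}$ and $d_{TV}\le1-\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2).

**Proof of Theorem 2.** By Proposition 1 and $a_n\le C\sqrt n$, in all three cases
$$\rho_n\asymp\min\{n^{-1/(2p)},1/a_n\}\ge cn^{-1/2}.$$
Moreover $\rho_n\to0$. Indeed, $p=\infty$ implies a circular mode by Lemma 2(a), and then $a_n\to\infty$ by assumption.

*Upper bound.* Fix $x>0$. Consider all $\theta'\in\Theta_K$ with $d(\theta,\theta')\le x$, and the matrices $D$ given by Proposition 3. These matrices tend to zero uniformly. If $a_n\to\infty$, this is immediate. Otherwise there is no circular mode, and every limit point solves $\mathcal E_R(D)=0$ in $\mathcal D$, so it vanishes by Lemma 2(a).

If $p<\infty$, relation (5) then gives $\|D\|^p\le Cx/\sqrt n$ for large $n$. Together with $a_n\|D\|\le Cx$, this shows that, for large $n$,
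$$d(\theta,\theta')\le x\quad\Longrightarrow\quad\|R'-R\|\le C_x\rho_n .\tag{12}$$

Now let $\theta'\in\mathcal U_n$ and $x_0=\sqrt{8C_0}$. By Lemma 5, the event $\{\|T-\mathbb E_\theta T\|\le x_0\}$ has $\mathbb P_\theta$-probability at least $7/8$. The analogous event for $\theta'$ has $\mathbb P_\theta$-probability at least $7/8-1/2$. The two events intersect, so $d(\theta,\theta')\le2x_0$.

By (11), with $\mathbb P_{\theta'}$-probability at least $1-\alpha$,
$$d(\theta,\hat\theta)\le2x_0+2\sqrt{C_0/\alpha}+1 .$$
Applying (12) to $\theta'$ and to $\hat\theta$ shows that $\hat R$ attains $\rho_n$.

*Lower bound.* It suffices to find $\theta'\in\mathcal U_n$ with $\|R'-R\|\ge2c\rho_n$. The events $\{\|\tilde R-R\|<c\rho_n\}$ and $\{\|\tilde R-R'\|<c\rho_n\}$ are then disjoint, so one of the two error probabilities is at least $1/4$. We take $K$ large enough that all small perturbations of $R$ remain admissible.

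If $k\ge1$, let $t=c_1\rho_n$ with $0<c_1\le1$. Choose $D\in\mathcal D$ with $\|D\|=t$ and $\|\mathcal E_R(D)\|=\psi(t)$. Proposition 4 and (5) give $\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta_D})\le Cc_1^2$. For small $c_1$, we obtain $\theta_D\in\mathcal U_n$.

If $k=0$ and the errors are Gaussian, take $R'=R+c_1n^{-1/2}I$. Given the covariates, $Y$ is Gaussian. Its mean is $\sum_jW^j\mathbf fR^j$, where $\mathbf f$ has rows $f(X_i)$, and its inverse covariance is (6) with $\Omega=\Sigma^{-1}$. Since $\mathbb E\|\mathbf f\|^2\le Cn$, inequality (10) again gives $\mathrm{KL}\le Cc_1^2$. Both constructions change only $R$. ∎

**Proof of Theorem 1.** For (a), Lemma 2(b) gives a nonzero $D\in\mathcal D$ with $\mathcal E_R(D)=0$. The matrix $R+D$ has the same spectrum as $R$, so $\theta^\dagger=\theta_D$ belongs to $\Theta_K$ for large $K$. Proposition 4 gives the bound on the divergence. Along a subsequence where $a_n$ is bounded, the total variation distance stays away from $1$. This excludes consistency at both parameters.

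For (b), choose $K$ with $\theta,\theta'\in\Theta_K$. Equality of the laws gives $d=0$. By Proposition 3, $R'=R+D$ with $D\in\mathcal D$ and $\mathcal E_R(D)=0$. Lemma 2(a) then gives $D=0$.

Part (c) follows from Theorem 2, since $\rho_n\to0$. ∎

**Proof of Theorem 3.** We return to the original coordinates. By (7), (11) and Lemma 5, the matrices $\Omega$, $H$ and $R\Omega R^\top$ are estimated with mean squared error $O(1/n)$, uniformly on $\Theta_K$. Moreover,
$$\det(I-zR)^2=\frac{\det(\Omega-2zH+z^2R\Omega R^\top)}{\det\Omega}.$$
The coefficients of a polynomial with constant term $1$ are polynomial functions of the coefficients of its square. Hence $h$ is a Lipschitz function of $(\Omega,H,R\Omega R^\top)$ on $\Theta_K$. ∎

## Appendix B. A geometric condition for $(\mathcal H_W)$

Suppose that $W$ satisfies condition i and has zero diagonal and symmetric support. Suppose also that its nonzero entries are at least $c_0>0$. The degrees of the neighborhood graph are then bounded. Write $\operatorname{dist}$ for its graph distance.

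Call a unit $l$ a *fork* if there are units $i^b_j$, for $b=1,2,3$ and $0\le j<2Q$, with two properties:

- $\operatorname{dist}(i^b_j,l)=j$;
- for all $j_1,j_2,j_3$, the unit $l$ is the unique minimizer of $x\mapsto\sum_b\operatorname{dist}(i^b_{j_b},x)$.

**Proposition 5.** *If at least $c_0n$ units are forks, then conditions ii–iv hold.*

*Proof.* The entry $(W^j)_{il}$ is nonnegative. It vanishes when $\operatorname{dist}(i,l)>j$, and is at least $c_0^j$ when $\operatorname{dist}(i,l)=j$.

For each fork $l$, we select entries on which the family forms a triangular system with bounded coefficients and a diagonal bounded below. Each entry is selected by a bounded number of forks. Summing the resulting inequalities over the forks gives uniform independence.

For iii, select the entries $(i^1_j,l)$.

For ii, put $i=i^1_1$ and $i'=i^2_1$. The fork property at $(1,1,0)$ forces $\operatorname{dist}(i,i')=2$. The entries $(i,i')$, $(i,l)$, $(l,l)$ give a triangular system for $W^\top W$, $W+W^\top$, $I$.

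For iv, associate with $m$ the entry $(i^1_{m_1},i^2_{m_2},i^3_{m_3},i^3_{m_4},\dots,i^3_{m_r})$, which determines $l$. At this entry, $\tau_m\ge c_0^{\sum_jm_j}$. If $\tau_{m'}$ is nonzero there, some unit $x$ lies within distance $m'_j$ of the $j$th index for every $j$. Then either $m'_1+m'_2+m'_3>m_1+m_2+m_3$, or $x=l$ and $m'\ge m$ coordinatewise. The system is therefore triangular when the indices are ordered first by $m_1+m_2+m_3$ and then by $\sum_jm_j$. ∎

On a square grid, every unit at distance at least $2Q$ from the boundary is a fork. Take the three arms pointing east, west and north, and note that the coordinatewise median of three points is the unique minimizer of the sum of their $\ell^1$ distances. Condition i holds with $K_W=1$ for the adjacency matrix divided by $4$. It holds with $K_W=\sqrt2$ for the row-normalized matrix, which is conjugate to a symmetric contraction by the square root of the degree matrix. Both designs therefore satisfy $(\mathcal H_W)$ for large $n$.
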